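# Minimax Ranking in the Dynamic Adversarial BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking from pairwise comparisons when the Bradley-Terry-Luce (BTL) scores drift over time, the comparison graphs are positively correlated, and an adversary tampers with a $\gamma$ fraction of the edges at each vertex of each graph. Oikonomou [Oik22] introduced this model. His error bound requires the *sum* of the corruption rates over a time window to be small, and its corruption and drift terms grow with the number of items.

We determine the minimax error of the stationary model, up to constants, for every $\gamma<1/2$ and any fixed number of comparisons per edge. Polynomial-time algorithms attain it. The answer has a phase transition with no static counterpart. Let $\lambda$ be the average degree of one graph and let $H$ be the time scale on which the scores are stable. For fixed $\gamma$, the scores can be estimated consistently if and only if
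$$\lambda-\log H-(\lceil 1/\gamma\rceil-2)\log\log H\to-\infty .$$
For arbitrary edge probabilities and any number of comparisons, we also improve every term of the bound of [Oik22], while allowing a corruption rate of $1/4-\varepsilon$ at *each* time. The lower bounds rest on a local lemma for couplings of product measures.

**Keywords:** Ranking Distributions, BTL Model, Robust Statistics, Minimax Rates, Random Graphs, Couplings

## 1 Introduction

### 1.1 Problem Formulation and Related Work

In the BTL model ([BT52], [Luc59]), each of $n$ items has a weight $w_i^*>0$, and $j$ beats $i$ with probability $w_j^*/(w_i^*+w_j^*)$. Suppose that each edge of an Erdős-Rényi graph $\mathcal G(n,p)$ carries $L$ comparisons. Then the weights can be estimated with relative error $O(1/\sqrt{npL})$ ([NOS17], [Che+19]). Two extensions are relevant here.

**Dynamic BTL.** Time-varying weights have been estimated by smoothed likelihood [Bon+20], by spectral methods ([KT21], [Tia+23]) and by the Elo system [Zan26]. The bias in [Tia+23] does not grow with $n$, but all pairs must be compared. These works have no adversary.

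**Adversarial BTL.** Agarwal et al. [Aga+20] let an adversary corrupt a $\gamma$ fraction of the edges at each vertex of a single graph. They show that $1/4$ is the identifiability threshold, and they give an efficient algorithm for $\gamma=O(\log(np)/\log n)$. Other works treat Byzantine voters [DRA22], adversaries who only add truthful comparisons ([LMS26], [YM26]), and certificates for leaderboard claims [KH26].

The closest work is [Oik22], which combines the two extensions. To our knowledge, its Theorem 6.3.2 is the best available guarantee for the combined model.

### 1.2 Our Contributions

1. We find the minimax rate (Theorem 3.2) and the exact threshold for consistency (Corollary 3.3). When each graph has constant average degree, any $\gamma<1/2$ costs only a constant factor.
2. In the generality of [Oik22], we remove the factors of $n$ from the error and replace the bound on $\sum_s\gamma_s$ by $\max_s\gamma_s\le1/4-\varepsilon$ (Theorem 3.4).
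3. We couple two nearby product measures so that the coordinates where they differ *always* form an independent set of a given graph (Lemma A.1). This lets an adversary hide a signal without ever exceeding a budget.

### 1.3 Organization of the Paper

Section 2 collects probabilistic tools. Section 3 presents the model, the algorithms and the results. Sections 4 and 5 prove the upper and lower bounds, and Appendix A constructs the couplings.

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm, $x^+=\max(x,0)$ and $\sigma(x)=1/(1+e^{-x})$. The constants $c,C>0$ may change from line to line. Each theorem says what they depend on.

## 2 Mathematical Tools

### 2.1 Two Inequalities

**Theorem 2.1** (Finner [Fin92]). *Let $f_1,\dots,f_k\ge0$ be functions of independent random variables, with each variable used by at most two of the functions. Then $\mathbb E\prod_i f_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.*

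**Lemma 2.2.** *Suppose that each nonempty $S\subseteq[n]$ is "bad" with probability at most $q^{|S|}$. Let $k^*$ be the size of the largest bad set, or $0$ if there is none. Then $\mathbb Ek^*\le11nq$.*

*Proof.* For $k\ge2enq$ we have $k\binom nkq^k\le k(enq/k)^k\le enq\,2^{1-k}$. These sizes contribute at most $2enq$ to $\mathbb Ek^*$, and so do the smaller sizes. □

### 2.2 Positively Correlated Erdős-Rényi Graphs

We use the construction of [Oik22]. Let $G_1^*\sim\mathcal G(n,p_1)$. At each time $s=2,\dots,T$, every pair independently keeps its state with probability $\alpha$. Otherwise it is resampled and is an edge with probability $p_s$. Let $q_s$ be the probability that a given pair is an edge of $G_s^*$.

**Definition 2.3.** A *window* $W$ is a set of $K$ consecutive times. Weights $a_s\in[0,1]$, $s\in W$, are *admissible* if
$$\sum_{v\in W,\,v\le s}\alpha^{s-v}a_vq_v\le q_s\qquad\text{for all }s\in W .$$
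We put $\mu=\sum_{s\in W}a_sq_s$, $d=(n-1)\mu$ and $\bar a=\max_s a_s$.

Let $r_s=q_s$ for the first time of $W$, and $r_s=(1-\alpha)p_s$ for the later times. Then $q_s=\sum_{v\in W,\,v\le s}\alpha^{s-v}r_v$. Two choices of weights will be used.

- **(W1)** The weights $a_s=r_s/q_s$, with $0/0=0$, are always admissible. The union of the graphs in $W$ has edge probability $p_\cup=1-\prod_s(1-r_s)\le\sum_s r_s$, so $d\ge(n-1)p_\cup$.
- **(W2)** If $p_s\equiv p$, the weights $a_s=\max(1-\alpha,1/K)$ are admissible. With $\lambda=(n-1)p$ and $K_\alpha=\max(1,(1-\alpha)K)$, they give $d=\lambda K_\alpha$ and $\bar a/d=1/(\lambda K)$.

**Lemma 2.4.** *Let $I_s$ indicate that a given pair is an edge of $G_s^*$, and let $X=\sum_{s\in W}a_sI_s$ with admissible weights. Then $\mathbb Ee^{zX}\le e^{\mu(z+6z^2)}$ for $|z|\le1/4$.*

*Proof.* Let $c_s=e^{za_s}-1$. Let $\tilde q_s$ be the probability of $I_s=1$ under the law tilted by $\exp(z\sum_{v\in W,v<s}a_vI_v)$. Then
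$$\mathbb Ee^{zX}=\prod_s(1+c_s\tilde q_s),\qquad \tilde q_{s+1}=r_{s+1}+\alpha\tilde q_s\,\frac{1+c_s}{1+c_s\tilde q_s}.$$
The last fraction differs from $1$ by at most $|c_s|\le2|z|a_s$. Hence
$$|\tilde q_s-q_s|\le2|z|\sum_{v\in W,\,v<s}\alpha^{s-v}a_v\tilde q_v .$$
By induction and admissibility, $|\tilde q_s-q_s|\le4|z|q_s\le q_s$. Therefore $\log\mathbb Ee^{zX}\le\sum_s(z+z^2)a_s\tilde q_s\le\mu(z+6z^2)$. □

## 3 The Dynamic Adversarial BTL Model

### 3.1 Problem Setup

**Preference Scores.** There are $n\ge2$ items. At each time $s\in[T]$ their weights satisfy $w^*_{\max}(s)/w^*_{\min}(s)\le b$, where $b>1$ is a constant. Put $B=\log b$ and $\theta_i(s)=\log(w_i^*(s)/w^*_{\min}(s))\in[0,B]$. The probabilities $y_{ij}^*(s)=\sigma(\theta_j(s)-\theta_i(s))$ satisfy
$$|y_{ij}^*(s)-y^*_{ij}(s')|\le M|s-s'| .$$

**Pairwise Comparisons.** The graphs $G_s^*$ are those of Section 2.2, and $d_s(u)$ is the degree of $u$ in $G_s^*$. Each edge $\{i,j\}$ of $G_s^*$ independently produces a *truthful record* $(s,i,j,k)$ with $k\sim\mathrm{Bin}(L,y_{ij}^*(s))$. We identify this record with $(s,j,i,L-k)$.

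**Adversary.** The adversary knows the weights and all the truthful records. It may delete, insert and alter records. For every $s$ and $u$, it may tamper with at most $\gamma_sd_s(u)$ records at vertex $u$ and time $s$. We observe only the result.

**Goal.** Given $t\in[T]$, we estimate $\pi^*=w^*(t)/\|w^*(t)\|_1$ under the loss $\mathrm{err}=\|\hat\pi-\pi^*\|/\|\pi^*\|$. The minimax risk is
$$\mathcal R=\inf_{\hat\pi}\ \sup_{\text{weights, adversary}}(\mathbb E\,\mathrm{err}^2)^{1/2}.$$

**Stationary Model.** The model is *stationary* if $p_s\equiv p$ and $\gamma_s\equiv\gamma\in(0,1)$. In this case let $D\sim\mathrm{Bin}(n-1,p)$ and define
$$\lambda=\mathbb ED,\qquad\lambda_k=\mathbb E[D\,\mathbb 1_{D\le k}],\qquad m=\lceil1/\gamma\rceil-1 .$$
Thus $m$ is the largest degree at which a vertex cannot be touched.

### 3.2 Previous Work

**Theorem 3.1** ([Oik22]: Theorem 6.3.2). *Let $W=\{s:|s-t|\le\delta\}$ with $\delta\ge1$, and let $\Gamma=\sum_{s\in W}\gamma_s$. Assume $p_\cup\ge C\log n/n$ and $\Gamma\le c\log(np_\cup)/\log n$. Under the further smallness condition (6.2) of [Oik22], an efficient algorithm achieves, with high probability,*
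$$\mathrm{err}\le C\left(\sqrt{\frac{\delta}{Lnp_\cup}}+\frac{\log n}{\log(np_\cup)}\cdot\frac{\Gamma n\sqrt{\log n}}{\sqrt L}+Mn\delta\right).$$

### 3.3 Ranking Algorithms

Both algorithms take a window $W\ni t$. We write $\delta=\max_{s\in W}|s-t|$. A point $\hat x\in[0,B]^n$ is a *$\tau$-minimizer* of a convex function $F$ if $\langle\nabla F(\hat x),\hat x-x\rangle\le\tau$ for all $x\in[0,B]^n$.

The first algorithm uses the score
$$\psi(x,k)=\mathbb P[Y_x>k]-\mathbb P[Y_x<k],\qquad Y_x\sim\mathrm{Bin}(L,\sigma(x)).$$
Up to sign, this is the probability-scale residual of [SLL16]. It lies in $[-1,1]$, is nondecreasing in $x$, and satisfies $\psi(-x,L-k)=-\psi(x,k)$.

> **Algorithm 1: Sign Ranking.**
> **Input:** The observed records in $W$ and admissible weights $a_s$.
> 1. Let $F(x)=\sum_{(s,i,j,k)}a_s\int_0^{x_j-x_i}\psi(z,k)\,dz$.
> 2. Find a $\tau$-minimizer $\hat x$ of $F$ with $\tau=\bar a/L$.
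>
> **Output:** The probability vector $\hat\pi\propto(e^{\hat x_i})_i$.

> **Algorithm 2: Certified Ranking.**
> **Input:** The observed records in $W$ and the rate $\gamma<1/2$.
> 1. Call a record *certified* if one of its endpoints has observed degree at most $m-1$ at its time.
> 2. Let $F(x)=\sum_{\text{certified}}\big[\log(1+e^{x_j-x_i})-\tfrac kL(x_j-x_i)\big]$.
> 3. Find a $\tau$-minimizer $\hat x$ of $F$ with $\tau=1/L$.
>
> **Output:** The probability vector $\hat\pi\propto(e^{\hat x_i})_i$.

In both cases $F/\tau$ is convex and its gradient is $\mathrm{poly}(n,K,L)$-Lipschitz. Projected gradient descent therefore finds $\hat x$ in time $\mathrm{poly}(n,K,L)$.

### 3.4 Main Results

Define
$$\rho(x)=\min\Big\{1,\ \min_{K\in[T]}\Big(M(K-1)+\frac1{\sqrt{LxK}}\Big)\Big\}\asymp\min\Big\{1,\ \frac1{\sqrt{Lx}},\ \frac1{\sqrt{LxT}}+\Big(\frac M{Lx}\Big)^{1/3}\Big\}.$$
This is the usual balance of drift and noise when each item has $x$ truthful records per time step. The function $\rho$ is nonincreasing, and $\rho(Cx)\ge\rho(x)/\sqrt C$ for $C\ge1$.

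**Theorem 3.2.** *Fix $b$, $L$ and $\alpha<1$. In the stationary model, for all $n,T,t,M$, all $0<p\le1/2$ and all $0<\gamma<1/2$,*
$$\mathcal R\asymp\min\{\rho(\lambda)+\gamma,\ \rho(\lambda_{m-1})\}.$$
*The constants depend only on $b,L,\alpha$. The rate is attained by Algorithm 1 or Algorithm 2 with a suitable window.*

**Corollary 3.3.** *Fix also $\gamma\in(0,1/2)$. Let $n\to\infty$ and $H=\min(T,1/M)\to\infty$, with $1\le\lambda\le\sqrt n$. Then $\mathcal R\to0$ if and only if*
$$\lambda-\log H-(\lceil1/\gamma\rceil-2)\log\log H\to-\infty .$$

Theorem 3.2 follows from the next three results, whose constants do not depend on $L$.

**Theorem 3.4.** *Let $p_s$ and $\alpha$ be arbitrary, and suppose that $\gamma_s\le\gamma\le1/4-\varepsilon$ for all $s\in W$. Algorithm 1 satisfies*
$$(\mathbb E\,\mathrm{err}^2)^{1/2}\le C\left(\sqrt{\frac{\bar a}{Ld}}+\frac\gamma{\sqrt L}+M\delta+e^{-cd}\right).$$
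*If $d\ge C\log n$, then with probability at least $1-n^{-10}$ the error obeys the same bound without the last term. The constants depend only on $b$ and $\varepsilon$.*

**Theorem 3.5.** *In the stationary model with $\gamma<1/2$, Algorithm 2 satisfies*
$$(\mathbb E\,\mathrm{err}^2)^{1/2}\le C\left(\frac1{\sqrt{L\lambda_{m-1}K}}+M\delta+e^{-c\gamma\lambda_{m-1}K_\alpha}\right).$$
*The constants depend only on $b$.*

**Theorem 3.6.** *In the stationary model:*

- *(a) $\mathcal R\ge c\,\rho(\lambda)$.*
- *(b) $\mathcal R\ge c\min\{\gamma/\sqrt L,\ \rho(\lambda_m)\}$.*
- *(c) If $\gamma<1/2$, $p\le1/2$ and $\alpha<1$, then $\mathcal R\ge c\min\{\gamma/L,\ \rho(\lambda_{m-1})\}$.*

*The constant depends only on $b$ in (a) and (b), and only on $b,\alpha$ in (c).*

**Remark 3.7.** With the weights (W1) and $p_\cup\ge C\log n/n$, Theorem 3.4 gives, with high probability,
$$\mathrm{err}\le C\Big(\frac1{\sqrt{Lnp_\cup}}+\frac{\max_s\gamma_s}{\sqrt L}+M\delta\Big).$$
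This improves each term of Theorem 3.1 and needs no smallness condition. The constant $1/4$ is the identifiability limit for a single graph ([Aga+20]: Theorem 2). By Theorem 3.6(b), the term $\gamma/\sqrt L$ is necessary for every $L$ once $\lambda_mT\le\gamma^{-2}$. A term of this form is familiar from learning with untrusted batches [QV18].

**Remark 3.8.** Theorem 3.5 has no corruption floor. It uses the fact that the model of [Oik22] imposes the budget at each time separately. The proof of Theorem 3.4 needs only the weighted sum of these budgets over $W$.

## 4 Upper Bounds

Write $\theta=\theta(t)$. Let $h=\hat x-\theta-\zeta\mathbf 1$, where $\zeta$ is a median of the entries of $\hat x-\theta$. Then $|h_i|\le2B$, and each of the sets $\{h>0\}$ and $\{h<0\}$ has size at most $n/2$. We often use that $\sigma'\ge1/(4b)$ on $[-B,B]$.

**Lemma 4.1.** *For both algorithms, $\mathrm{err}\le b\min(1,\|h\|/\sqrt n)$. Moreover, $\langle\nabla F(\hat x),\varphi(h)\rangle\le\tau$ for every nondecreasing $1$-Lipschitz function $\varphi$ on $[-2B,2B]$, applied entrywise.*

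*Proof.* On $[0,B]^n$, the map $x\mapsto(e^{x_i}/\sum_je^{x_j})_i$ has entries at most $b/n$. Its Jacobian has norm at most $b/n$ and annihilates $\mathbf 1$. Since $\|\pi^*\|\ge n^{-1/2}$, the first claim follows.

For the second claim, the number $x_i=\hat x_i-\varphi(h_i)+\varphi(-\zeta)$ lies between $\hat x_i$ and $\theta_i$. So $x\in[0,B]^n$, and it remains to note that $\nabla F\perp\mathbf 1$. □

### 4.1 Sign Ranking

If $d<1$, Theorem 3.4 follows from $\mathrm{err}\le b$, so assume $d\ge1$. Put $\eta=\varepsilon/4\le1/16$ and $A=\eta^{-1/2}$. For a truthful record $(s,i,j,k)$ in $W$, let $x^*=\theta_j(s)-\theta_i(s)$. Then
$$|x^*-(\theta_j-\theta_i)|\le\beta:=4bM\delta .$$
Call the record *typical* if
$$|k-L\sigma(x^*)|\le A\sqrt L\qquad\text{and}\qquad\mathbb P[Y_{x^*}=k]\ge\frac{\eta}{12A\sqrt L}.$$
The first condition fails with probability at most $\eta/4$, by Chebyshev's inequality. At most $3A\sqrt L$ integers satisfy it. Hence a record is atypical with probability at most $\eta/2$.

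**Lemma 4.2.** *Let $x\in[-B,B]$.*

1. *$|\mathbb E\,\psi(x,Y_{x^*})|\le\sqrt L\,|x-x^*|/2$.*
2. *For a typical record, $x-x^*\ge8bA/\sqrt L$ implies $\psi(x,k)\ge1-\eta$.*
3. *For a typical record, $|x-x^*|\le C_1/\sqrt L$ implies $\partial_x\psi(x,k)\ge c\sqrt L$, where $c$ depends also on $C_1$.*

*Proof.* The expectation in (1) vanishes at $x=x^*$ by symmetry. Also $\partial_x\psi(x,k)=\mathrm{Cov}(\mathrm{sign}(Y_x-k),Y_x)\in[0,\sqrt L/2]$.

In (2) we have $L\sigma(x)-k\ge A\sqrt L$. Chebyshev's inequality gives $\psi(x,k)\ge1-2\mathbb P[Y_x\le k]\ge1-\eta$.

For (3), differentiating the binomial tails gives
$$\partial_x\psi(x,k)=\big[(L-k)\sigma(x)+k(1-\sigma(x))\big]\mathbb P[Y_x=k]\ge\frac L{1+b}\,\mathbb P[Y_x=k].$$
The function $\log\mathbb P[Y_x=k]$ has derivative $k-L\sigma(x^*)$ at $x^*$, and its second derivative is at least $-L/4$. Hence $\mathbb P[Y_x=k]\ge e^{-AC_1-C_1^2/8}\,\mathbb P[Y_{x^*}=k]$. □

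Give each truthful record the weight $a_s$ of its time. Let $\deg_i$ be the total weight at $i$, and let $\mathrm{at}_i$ be the atypical weight at $i$. Let $\mathrm{cut}(S)$ be the weight between $S$ and its complement. Define
$$Z=\sum_i(\deg_i-(1+\eta)d)^++\sum_i(\mathrm{at}_i-\eta d)^++\max_{|S|\le n/2}\big((\tfrac12-\eta)d|S|-\mathrm{cut}(S)\big)^+ .$$

**Lemma 4.3.** *$\mathbb EZ\le Cnde^{-cd}$ and $\mathbb P[Z>0]\le Cne^{-cd}$.*

*Proof.* Distinct pairs evolve independently. Lemma 2.4 with $z=\eta/12$ gives $\mathbb Ee^{z(\deg_i-(1+\eta)d)}\le e^{-cd}$.

Conditioning on the graphs gives $\mathbb Ee^{\mathrm{at}_i/2}\le\mathbb Ee^{\eta\deg_i/3}$. Lemma 2.4 then yields $\mathbb Ee^{(\mathrm{at}_i-\eta d)/2}\le e^{-\eta d/8}$. These two bounds control the two sums in $Z$.

If $|S|\le n/2$, then $\mathbb E\,\mathrm{cut}(S)$ lies between $d|S|/2$ and $d|S|$. Lemma 2.4 with $z=-\eta/12$ gives
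$$\mathbb P[\mathrm{cut}(S)<(\tfrac12-\eta)d|S|]\le e^{-cd|S|}.$$
Call such a set bad. The last term of $Z$ is at most $dk^*$, so Lemma 2.2 finishes the proof. □

Let $F^*$ be the objective of Algorithm 1 formed from the truthful records. Since $|\psi|\le1$, the adversary's budget gives
$$|\partial_iF-\partial_iF^*|\le2\gamma\deg_i. \tag{4.1}$$
Put $R=8bA/\sqrt L+\beta$, and let $h'$ be $h$ with its entries truncated to $[-R,R]$. The next lemma is a quantitative form of the cut-majority principle of [Aga+20].

**Lemma 4.4.** *$\|h\|^2\le C\big(\|h'\|^2+(Z+\tau)/d\big)$.*

*Proof.* For $\ell\ge0$ let $S_\ell=\{h>\ell\}$. The quantity $\langle\nabla F^*(\hat x),\mathbf 1_{S_\ell}\rangle$ is the sum of $a_s\psi(\hat x_j-\hat x_i,k)$ over truthful records with $j\in S_\ell$ and $i\notin S_\ell$. If such a record is typical and $j\in S_{\ell+R}$, then $\psi\ge1-\eta$ by Lemma 4.2(2). In every case $\psi\ge-1$. Together with (4.1), this gives
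$$\begin{aligned}\langle\nabla F(\hat x),\mathbf 1_{S_\ell}\rangle&\ge(1-\eta)\,\mathrm{cut}(S_\ell)-2\sum_{j\in S_\ell}(\mathrm{at}_j+\gamma\deg_j)-2\sum_{j\in S_\ell\setminus S_{\ell+R}}\deg_j\\&\ge\varepsilon d|S_\ell|-3d|S_\ell\setminus S_{\ell+R}|-3Z .\end{aligned}$$
The last step uses $(1-\eta)(\frac12-\eta)-2\eta-2\gamma(1+\eta)\ge2\varepsilon-4\eta=\varepsilon$.

Let $f=(h-R)^+$. Multiply the inequality by $(\ell-R)^+$ and integrate over $[0,2B]$. The left side becomes $\langle\nabla F(\hat x),f^2/2\rangle$, which is at most $2B\tau$ by Lemma 4.1. Hence
$$\tfrac12\varepsilon d\|f\|^2\le3dR\sum_if_i+C(Z+\tau)\le3d\|h'\|\|f\|+C(Z+\tau).$$
So $\|f\|^2\le C(\|h'\|^2+(Z+\tau)/d)$. The sets $\{h<-\ell\}$ give the same bound for $(-h-R)^+$. □

We also use Cheeger's argument, with the slack $Z$. Let $\mathcal E=\sum_{\text{typical}}a_s(h_j'-h_i')^2$.

**Lemma 4.5.** *$d\|h'\|^2\le C(\mathcal E+Z)$.*

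*Proof.* Let $u$ be the positive or the negative part of $h'$. Each level set $S=\{u>\ell\}$, $\ell\ge0$, is crossed by typical weight at least $d|S|/4-Z$. Integrating over the levels of $u^2$ gives
$$\tfrac d4\|u\|^2-CZ\le\sum_{\text{typical}}a_s|u_j^2-u_i^2|\le8\mathcal E+\tfrac1{16}\sum_i\deg_iu_i^2\le8\mathcal E+\tfrac d8\|u\|^2+CZ .$$
Rearrange and add the bounds for the two parts. □

*Proof of Theorem 3.4.* If $\beta>1/\sqrt L$, then $\|h'\|^2\le nR^2\le Cn\beta^2$, and Lemmas 4.1, 4.3 and 4.4 give both claims. So assume $\beta\le1/\sqrt L$, which gives $R\le C/\sqrt L$.

The difference $h_j'-h_i'$ lies between $0$ and $h_j-h_i$, and its absolute value is at most $2R$. Monotonicity of $\psi$ and Lemma 4.2(3) therefore give
$$\langle\nabla F^*(\hat x)-\nabla F^*(\theta),h'\rangle\ge c\sqrt L\,\mathcal E .$$
Let $\xi$ be $\nabla F^*(\theta)$ minus its conditional mean given the graphs. By Lemma 4.2(1), the $i$-th entry of that mean is at most $\sqrt L\beta\deg_i$ in absolute value. Lemma 4.1 and (4.1) now yield
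$$c\sqrt L\,\mathcal E\le\tau+\|\xi\|\|h'\|+(2\gamma+\sqrt L\beta)\sum_i\deg_i|h_i'| .$$
The last sum is at most $2d\sqrt n\,\|h'\|+CZ$. Applying Lemma 4.5 and then Lemma 4.4, we obtain
$$\frac{\|h\|^2}n\le C\Big(\frac{\|\xi\|^2}{nLd^2}+\frac{\gamma^2}L+\beta^2+\frac{Z+\tau}{nd}\Big). \tag{4.2}$$
The records are independent given the graphs, so $\mathbb E\|\xi\|^2\le n\bar ad$. With Lemmas 4.1 and 4.3, this proves the first claim.

If $d\ge C\log n$, then $Z=0$ with probability at least $1-n^{-11}$. Condition on graphs with $\max_i\deg_i\le2d$. For a unit vector $v$ we have $\sum a_s^2(v_j-v_i)^2\le4\bar ad$, where the sum runs over truthful records. Hoeffding's inequality gives $\mathbb P[\langle\xi,v\rangle>y]\le e^{-y^2/(8\bar ad)}$. A union bound over a $1/2$-net of size $5^n$ shows that $\|\xi\|^2\le Cn\bar ad$ with probability at least $1-n^{-11}$. Substituting in (4.2) proves the second claim. □

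### 4.2 Certified Ranking

Call $v$ *light* at time $s$ if $d_s(v)\le m-1$. Put $d_*=\lambda_{m-1}K$.

**Lemma 4.6.** *For every adversary, the certified records are exactly the truthful records with a light endpoint.*

*Proof.* A vertex of true degree at most $m$ is untouched, because $\gamma m<1$. Any other vertex has observed degree at least $(1-\gamma)(m+1)>m-1$. □

For $v\in S$, let $X_v(S)$ count the records in $W$ that join $v$ to $[n]\setminus S$ at times when $v$ is light. Call $v$ *trapped in $S$* if $X_v(S)\le d_*/16$. In this subsection, $S$ is *bad* if $|S|\le n/2$ and at least half of its vertices are trapped in it. Let $k^*$ be the size of the largest bad set.

**Lemma 4.7.** *$\mathbb Ek^*\le22n\exp(-\gamma\lambda_{m-1}K_\alpha/128)$.*

*Proof.* Fix $v\in S$ with $|S|\le n/2$. The neighborhood of $v$ is a stationary reversible Markov chain. Its transition operator $P$ is a tensor power of a two-state operator with eigenvalues $1$ and $\alpha$. So the eigenvalues of $P$ on mean-zero functions lie in $[0,\alpha]$. The variable $X_v(S)$ is the sum over $W$ of a function $f$ of this chain, with $0\le\gamma f\le1$ and $\mathbb Ef\ge\lambda_{m-1}/2$.

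Let $j=\min(K,\lceil1/(1-\alpha)\rceil)$, so that $K/j\ge K_\alpha/2$. Split $W$ into residue classes modulo $j$. Put $g=e^{-\gamma f/2}$, and note that $\mathbb Eg^2\le1-\gamma\mathbb Ef/2$.

If $j<K$, then $\alpha^j\le1/2$. Hence $0\preceq P^j\preceq(I+\Pi)/2$, where $\Pi$ is the projection on constants. Viewing $g$ as a multiplication operator, we get
$$\|gP^jg\|\le(1+\mathbb Eg^2)/2\le e^{-\gamma\mathbb Ef/4}.$$
So a class with $K'$ elements satisfies
$$\mathbb E\exp\Big(-\gamma\sum_{\text{class}}f\Big)=\langle g,(gP^jg)^{K'-1}g\rangle\le e^{-K'\gamma\mathbb Ef/4}.$$
This also holds if $j=K$, since then $K'=1$.

Hölder's inequality over the classes gives $\mathbb Ee^{-\gamma X_v(S)/j}\le e^{-\gamma d_*/(8j)}$. Thus $v$ is trapped with probability at most $q=\exp(-\gamma\lambda_{m-1}K_\alpha/32)$.

The trajectory of a pair affects only its two endpoints. By Theorem 2.1 and a union bound over subsets of $S$, the set $S$ is bad with probability at most $(2q^{1/4})^{|S|}$. Now apply Lemma 2.2. □

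**Lemma 4.8.** *Let $\mathcal E_*=\sum_{\mathrm{certified}}(h_j-h_i)^2$. Then $\|h\|^2\le C(\mathcal E_*/d_*+k^*)$.*

*Proof.* Let $u$ be the positive or the negative part of $h$. For each $v$, consider its records at the times when it is light. Let $\tilde u_v$ be the least $\ell\in[0,u_v]$ such that more than $d_*/16$ of these records lead to $\{u\le\ell\}$. If there is no such $\ell$, put $\tilde u_v=u_v$. Each record is counted for at most two vertices, so
$$\|u-\tilde u\|^2\le32\,\mathcal E_*/d_* .$$

If $\tilde u_v>\ell\ge0$, then $v$ is trapped in $\{u>\ell\}$. Hence $|\{\tilde u>\ell\}|\le\frac12|\{u>\ell\}|+k^*$. Integrating against $2\ell\,d\ell$ over $[0,2B]$ gives $\|\tilde u\|^2\le\frac12\|u\|^2+4B^2k^*$. The inequality $\|u\|\le\|u-\tilde u\|+\|\tilde u\|$ completes the proof. □

*Proof of Theorem 3.5.* Let $N$ be the number of certified records, and let
$$\xi=\sum_{\text{certified}}\big(y_{ij}^*(s)-k/L\big)(e_j-e_i).$$
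By Lemma 4.6, $\mathbb EN\le nd_*$ and $\mathbb E\|\xi\|^2\le nd_*/(2L)$. Lemma 4.1 and Cauchy-Schwarz give
$$\frac{\mathcal E_*}{4b}\le\langle\nabla F(\hat x)-\nabla F(\theta),h\rangle\le\frac1L+\|\xi\|\|h\|+M\delta\sqrt{N\mathcal E_*}.$$
Combining this with Lemma 4.8, we get
$$\|h\|^2\le C\Big(\frac1{Ld_*}+\frac{\|\xi\|^2}{d_*^2}+\frac{M^2\delta^2N}{d_*}+k^*\Big).$$
Take expectations and use Lemmas 4.1 and 4.7. □

## 5 Lower Bounds

We combine Assouad's method [Tsy09] with the standard use of a coupling as an adversary (see, for example, [ASZ21]). The difficulty is that all $nT$ budgets must be respected, and a budget may be as small as one edge.

### 5.1 Hiding the Scores

Let $0<\Delta\le B/2$ and $\varphi(s)=(\Delta-M|s-t|)^+$. For $\omega\in\{\pm1\}^{\lfloor n/2\rfloor}$, give items $2i-1$ and $2i$ the weights $e^{\omega_i\varphi(s)}$ and $e^{-\omega_i\varphi(s)}$. If $n$ is odd, give the last item weight $1$. These weights satisfy the assumptions of Section 3.1. Let $\nu$ be the distribution on $\{0,\dots,L\}$ given by
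$$\nu(k)\propto\binom Lke^{-2\Delta|k-L/2|}.$$

**Definition 5.1.** A family of adversaries, one for each $\omega$, has *leakage $x$* if there is a random variable $\mathcal V$ with the following properties.

- The law of $\mathcal V$ does not depend on $\omega$.
- $\mathcal V$ determines the observed graphs and sets $\Lambda_s$ of *exposed* edges, and $\mathbb E|\Lambda_s|\le nx$.
- Given $\mathcal V$, the observed outcomes are independent. They have the truthful law on exposed edges and the law $\nu$ on all other edges.

**Lemma 5.2.** *If leakage $x$ is achievable and $\Delta\le\rho(x)/10$, then $\mathcal R\ge c\Delta$.*

*Proof.* Let $K$ be the number of times with $\varphi(s)>0$. Then $M(K-1)\le2\Delta\le\rho(x)/2$, so the definition of $\rho$ gives $LxK\le4/\rho(x)^2$.

Flipping $\omega_i$ changes the log-odds of an edge by at most $4\Delta$. For an exposed edge, this costs at most $L(4\Delta)^2/8$ in Kullback-Leibler divergence. Each edge is affected by at most two coordinates of $\omega$. Even when $\mathcal V$ is revealed, the divergences from $\omega$ to its neighbors therefore sum to at most
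$$4nxLK\Delta^2\le\tfrac12\lfloor n/2\rfloor .$$
By Pinsker's inequality, the average total variation distance between neighbors is at most $1/2$. So, for uniform $\omega$, any guess is wrong in an expected fraction at least $1/4$ of the coordinates.

Use the guess $\mathrm{sign}(\hat\pi_{2i-1}-\hat\pi_{2i})$. Each wrong coordinate contributes at least $c\Delta^2/n^2$ to $\|\hat\pi-\pi^*\|^2$, while $\|\pi^*\|^2\le b^2/n$. □

**Lemma 5.3.** *Let $\Delta\le c\gamma/\sqrt L$. Condition on the graphs, and let $O$ be a set of edges of $G_s^*$ whose endpoints all have degree at least $m+1$. The adversary can alter outcomes in $O$ so that they become independent with law $\nu$. It can do so while leaving one unit of budget unused at each vertex of degree at least $2/\gamma$.*

*Proof.* An endpoint $u$ has budget $k_u=\lfloor\gamma d_s(u)\rfloor\ge1$, and $d_s(u)<2k_u/\gamma$. Split its edges in $O$ into $\max(1,k_u-1)$ groups, each of size at most $\lceil4/\gamma\rceil$. Join two edges of $O$ if they share a group. This conflict graph has maximum degree at most $8/\gamma$.

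By Proposition A.2, the truthful outcomes can be coupled with $\nu^{\otimes O}$ so that at most one edge of each group changes. The adversary samples from this coupling given the truthful outcomes. □

*Proof of Theorem 3.6(a) and (b).* With no corruption, the leakage is at most $\lambda$. Lemma 5.2 with $\Delta=c\rho(\lambda)$ gives (a).

For (b), expose the edges at vertices of degree at most $m$, and apply Lemma 5.3 to the other edges, independently at each time. The leakage is at most $\lambda_m$. Take $\Delta=c\min\{\gamma/\sqrt L,\rho(\lambda_m)\}$. □

### 5.2 Decoys

A vertex of degree $m$ cannot be touched. Its information can still be hidden, because deleting an edge at a vertex of degree $m+1$ creates a decoy. Assume the hypotheses of Theorem 3.6(c). Then $m\ge2$ and
$$m\,\mathbb P[D=m]=\frac{(n-m)p}{1-p}\,\mathbb P[D=m-1]\le\frac{2\lambda\,\lambda_{m-1}}{m-1}. \tag{5.1}$$
For the next three lemmas, assume $\lambda\ge C_0m$, where $C_0=C_0(\alpha)$ is large. In particular, $n-1-m\ge(n-1)/2\ge\lambda$.

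Let $V_s=\{v:d_s(v)\in\{m,m+1\}\}$. Each $v\in V_s$ independently draws a *mate* $w(s,v)$. The mate is a uniform neighbor if $d_s(v)=m+1$, and a uniform non-neighbor if $d_s(v)=m$. Let $U(s,v)$ consist of the neighbors of $v$ and its mate, so that $|U(s,v)|=m+1$. Call $v\in V_s$ a *gadget* at time $s$ if both of the following hold.

1. Every $u\in U(s,v)$ has at least $4m$ neighbors other than $v$ at time $s$, and belongs to no set $U(s,v')$ with $v'\ne v$.
2. For $s'=s\pm1$, we have $w(s,v)\notin V_{s'}$, and also $w(s,v)\ne w(s',v)$ if $v\in V_{s'}$.

The pair $\{v,w(s,v)\}$ at time $s$ is the *spare* of the gadget. Let $\mathcal C$ record all graphs, mates and gadgets, except for the states of the spares.

**Lemma 5.4.** *Given $\mathcal C$, the spares are independent, and each is present with odds $\Omega\ge1$.*

*Proof.* Toggle the spare $\{v,w\}$ of a gadget at time $s$. The vertex $v$ stays in $V_s$ and $w$ stays outside it. All mates remain valid, and all the sets $U(\cdot,\cdot)$ are unchanged.

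The set of gadgets is also unchanged. Indeed, $w$ lies in no other set $U(s,v')$. If $v\in U(s,v')$, then $v'$ violates condition 1 in both states. So every assignment of states to the spares is compatible with $\mathcal C$.

The spares at a given time are distinct. By condition 2, no pair is a spare at two consecutive times. By the Markov property, the probability of a configuration therefore factorizes over the spares.

Making a spare present multiplies the probability of entering its state by at least $(1-\alpha)p$. It multiplies the probability of the next transition by at least $(1-\alpha)/2$, and that of the choice of mate by $(n-1-m)/(m+1)$. Hence $\Omega\ge(1-\alpha)^2\lambda/(4(m+1))\ge1$. □

**Lemma 5.5.** *Let $\Lambda_s$ be the set of edges at non-gadget vertices of degree at most $m$. Then $\mathbb E|\Lambda_s|\le Cn\lambda_{m-1}$.*

*Proof.* Condition on $d_s(v)=m$ and on $U(s,v)$. This does not affect the pairs that avoid $v$. By the Chernoff bound,
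$$\chi:=\mathbb P[\mathrm{Bin}(n-3,p)\le4m]\le e^{-c\lambda}.$$

Fix $u\in U(s,v)$. It has too few neighbors with probability at most $\chi$. If $u\in U(s,v')$ for some $v'\ne v$, then $v'$ has at most $m+1$ neighbors outside $\{u,v\}$. In addition, either $uv'$ is an edge or $v'$ draws the non-neighbor $u$. Summing over $v'$, this has probability at most
$$(n-2)\,\chi\Big(p+\frac1{n-1-m}\Big)\le(\lambda+2)\chi .$$

Given $d_s(v)=m$, the mate of $v$ lies in $V_{s'}$ with probability at most $\chi$. It equals $w(s',v)$ with probability at most $1/(n-1-m)\le1/\lambda$.

So a vertex of degree $m$ fails to be a gadget with probability at most $(m+1)(\lambda+3)\chi+2\chi+2/\lambda\le C/\lambda$. It follows that
$$\mathbb E|\Lambda_s|\le n\lambda_{m-1}+\frac{Cn}\lambda\,m\,\mathbb P[D=m],$$
and (5.1) finishes the proof. □

**Lemma 5.6.** *Let $\Delta\le\gamma/(32L)$, and condition on $\mathcal C$. At each gadget, the adversary can make the observed outcomes independent with law $\nu$, given the observed state of the spare. The law of that state does not depend on $\omega$. The adversary acts only when the spare is present, and then deletes or alters at most one record.*

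*Proof.* If the spare is absent, draw a fictitious truthful outcome for it. Let $y$ be the vector of the $m+1$ outcomes and let $P=\bigotimes_iP_i$ be its law. Put $\bar\nu=\nu^{\otimes(m+1)}$. Up to normalization, the state (absent, $y$) has mass $P(y)$, and (present, $y$) has mass $\Omega P(y)$.

By (A.1), $|\log(P_i/\nu)|\le\epsilon:=2\Delta L$. Since $m+1\le2/\gamma$, we have $(m+1)\epsilon\le1/8$.

Let $P^{(i)}$ have factors $\nu$ in the first $i$ coordinates and truthful factors in the rest. Couple $P^{(i-1)}$ with $P^{(i)}$ maximally in coordinate $i$, keeping the other coordinates equal. Let $f_i(y,y')$, $y\ne y'$, be the off-diagonal part of this coupling. Its net effect is $P^{(i)}-P^{(i-1)}$, and
$$\sum_{y'}f_i(y,y')\le\epsilon P^{(i-1)}(y)\le2\epsilon P(y).$$

The adversary moves mass out of (present, $y$) in two ways.

- It sends $\frac54\bar\nu(y)-P(y)\in[0,P(y)/2]$ to (absent, $y$), by deleting the spare.
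- For each $i$ and $y'$, it sends $(\Omega+1)f_i(y,y')$ to (present, $y'$), by altering one outcome.

The total moved is at most $P(y)/2+\Omega P(y)/2\le\Omega P(y)$. So these moves can be realized as disjoint events. Afterwards, the absent states carry the measure $\frac54\bar\nu$, and the present states carry
$$\Omega P-(\tfrac54\bar\nu-P)+(\Omega+1)(\bar\nu-P)=(\Omega-\tfrac14)\bar\nu .$$
Neither measure depends on $\omega$. □

*Proof of Theorem 3.6(c).* If $\lambda<C_0m$, then (5.1) gives $\lambda_m\le(1+4C_0)\lambda_{m-1}$, and part (b) suffices.

Otherwise take $\Delta=c\min\{\gamma/L,\rho(\lambda_{m-1})\}$. Leave the edges of $\Lambda_s$ untouched. Apply Lemma 5.6 at every gadget and Lemma 5.3 to all remaining edges, with independent randomness. By condition 1, these sets of edges are disjoint.

A gadget acts only when it has degree $m+1$, and then its budget is one. A neighbor of a gadget is adjacent to no other gadget and has degree at least $4m\ge2/\gamma$. The unit left by Lemma 5.3 pays for the gadget's action at that neighbor. So all budgets are respected.

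Let $\mathcal V$ consist of $\mathcal C$ and the observed graphs. By Lemmas 5.3 to 5.6, the leakage is at most $C\lambda_{m-1}$. Lemma 5.2 gives the claim. □

### 5.3 The Minimax Rate

*Proof of Theorem 3.2.* Since $L$ is fixed, the lower bound is the maximum of the bounds (a) and (c) of Theorem 3.6, up to a constant.

For the upper bound, every $K\in[T]$ admits a window with $\delta\le K-1$, and $K_\alpha\ge(1-\alpha)K$. We first show that
$$\mathcal R\le C(\rho(\lambda)+\gamma). \tag{5.2}$$
If $\gamma>1/8$ or $\rho(\lambda)=1$, this follows from $\mathrm{err}\le b$. Otherwise apply Theorem 3.4 with the weights (W2) and the optimal $K$, and use $e^{-c(1-\alpha)\lambda K}\le C/\sqrt{\lambda K}$.

It remains to show that $\mathcal R\le C\rho(\lambda_{m-1})$. We may assume $\rho(\lambda_{m-1})<1$. Let $K$ attain the minimum in its definition, and put $x=\lambda_{m-1}K$.

If $\gamma\sqrt x\le1$, then $\rho(\lambda_{m-1})\ge\gamma/\sqrt L$. Since also $\rho(\lambda_{m-1})\ge\rho(\lambda)$, the claim follows from (5.2). If $\gamma\sqrt x>1$, apply Theorem 3.5. Its last term is at most $e^{-c(1-\alpha)\sqrt x}\le C/\sqrt x$. □

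*Proof of Corollary 3.3.* For fixed $\gamma$, Theorem 3.2 shows that $\mathcal R\to0$ if and only if $\rho(\lambda_{m-1})\to0$. Since $\lambda_{m-1}<m$ is bounded, this is equivalent to $\lambda_{m-1}H\to\infty$.

For $1\le\lambda\le\sqrt n$ we have $\lambda_{m-1}\asymp\lambda^{m-1}e^{-\lambda}$. The condition thus becomes $\lambda-(m-1)\log\lambda-\log H\to-\infty$. It holds when $\lambda\le\frac12\log H$ and fails when $\lambda\ge2\log H$, as does the stated condition. In between, $\log\lambda=\log\log H+O(1)$. □

## 6 Conclusion

### 6.1 Summary

In the stationary Dynamic Adversarial BTL model, an estimator can use all the data and pay for the corruption. It can instead use only the records certified by a vertex of low degree. For fixed $L$ and $\alpha<1$, the better of these two strategies is minimax optimal at every $\gamma<1/2$.

### 6.2 Future Work

- The constants in Theorem 3.2 depend on $L$. What is the rate, uniformly in $L$, near the transition and for $1/4\le\gamma<1/2$?
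- For $\gamma\ge1/2$ no record is certified. Is consistency then impossible whenever $T$ is polynomial in $n$?
- Can the rate be attained without knowing $M$ and $\gamma$?

## Appendix A: Technical Tools

The induction below is modeled on the proof of the Lovász Local Lemma [EL75].

**Lemma A.1.** *Let $\mathcal H$ be a finite graph of maximum degree at most $J$, where $J\ge1$. For each vertex $e$, let $P_e$ and $\nu_e$ be distributions with the same finite support. Suppose that for some $\kappa_e\ge1$ and $\epsilon_e\ge0$,*
$$\kappa_e^{-1}\le\nu_e/P_e\le1+\epsilon_e,\qquad\epsilon_e\kappa_e^{2J+1}\le\frac1{4J}.$$
*Then there is a coupling $(X,Y)$ of $\bigotimes P_e$ and $\bigotimes\nu_e$ in which $S=\{e:X_e\ne Y_e\}$ is always an independent set of $\mathcal H$.*

*Proof.* Process the vertices in nonincreasing order of $\kappa_e$. Call $e$ *free* if no earlier neighbor of $e$ is in $S$. Let $\phi_e=\mathbb P[e\text{ is free}\mid Y_{<e}]$. We show by induction that
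$$\phi_e\ge\frac{\kappa_e}{1+\kappa_e}.$$

Given this bound, put $Q_e=P_e+(\nu_e-P_e)/\phi_e$. This is a distribution that depends only on $Y_{<e}$, and
$$\kappa_e^{-2}\le Q_e/P_e\le1+2\epsilon_e .$$
Draw $X_e\sim P_e$ independently of the past. If $e$ is not free, set $Y_e=X_e$. If $e$ is free, draw $Y_e$ given $X_e$ from a maximal coupling of $P_e$ and $Q_e$. Given $Y_{<e}$, the law of $Y_e$ is $(1-\phi_e)P_e+\phi_eQ_e=\nu_e$. So both marginals are correct, and $S$ is independent.

It remains to prove the bound on $\phi_e$. Fix a value $y$ of $Y_{<e}$ and an independent set $I$ of earlier vertices. The probability that $Y_{<e}=y$ and $S_{<e}=I$ is a product over $f<e$. The factor of $f$ is

- $(Q_f-P_f)^+(y_f)$, if $f\in I$;
- $P_f(y_f)$, if $f$ has an earlier neighbor in $I$;
- $\min(P_f,Q_f)(y_f)$, otherwise.

The distributions $Q_f$ depend on $y$ but not on $I$.

For $f\in I$, compare the product for $I$ with the product for $I\setminus\{f\}$. The ratio of the factors of $f$ is at most $2\epsilon_f$. The only other factors that can change belong to later neighbors $g$ of $f$. Each of these has ratio at most $\kappa_g^2\le\kappa_f^2$. The map $I\mapsto I\setminus\{f\}$ is injective, so
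$$\mathbb P[f\in S\mid Y_{<e}]\le2\epsilon_f\kappa_f^{2J}\le\frac1{2J\kappa_f}\le\frac1{2J\kappa_e}.$$
Summing over the earlier neighbors of $e$ gives $1-\phi_e\le1/(2\kappa_e)\le1/(1+\kappa_e)$. □

**Proposition A.2.** *Let $\mathcal H$ and $J$ be as above, and let $\nu$ be as in Section 5.1. Suppose that $P_e=\mathrm{Bin}(L,\sigma(x_e))$ with $|x_e|\le2\Delta$. If $\Delta\sqrt L\le c/J$ for a small absolute constant $c$, then the conclusion of Lemma A.1 holds with $\nu_e=\nu$.*

*Proof.* Fix $e$ and drop it from the notation. Let $u=2\Delta\sqrt L$, $z=k-L/2$ and $P_0=\mathrm{Bin}(L,1/2)$. We have
$$\frac{P(k)}{P_0(k)}=\frac{e^{xz}}{\cosh^L(x/2)},\qquad1\le\cosh^L(x/2)\le e^{u^2/8}.$$
By Jensen's inequality, $e^{-u/2}\le\mathbb E_{P_0}e^{-2\Delta|z|}\le1$. Hence $\nu\le2P_0$ and
$$e^{-u}\le P(k)/\nu(k)\le e^{4\Delta|z|}. \tag{A.1}$$

This ratio can be large in the tails, so we split $P$ and $\nu$ into matching mixtures. Define
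$$g(k)=\frac{P(k)}{\nu(k)}-1+u>0,\qquad\kappa_k=1+2g(k),\qquad\Sigma=\sum_k\nu(k)g(k)\kappa_k^{2J+1}.$$
Put $\varsigma=1+2|z|/\sqrt L$. By (A.1), $g\le e^{u\varsigma}-1\le u\varsigma e^{u\varsigma}$ and $\kappa_k\le e^{2u\varsigma}$. For small $c$ we have $(4J+3)u\le1$, and Hoeffding's lemma gives
$$\Sigma\le2u\,\mathbb E_{P_0}e^{2\varsigma}\le4e^4u\le\frac1{16J}.$$

Let $w_k=\nu(k)g(k)\kappa_k^{2J+1}/\Sigma$, and let $\mathbf 1_k$ be the point mass at $k$. Define the measures
$$\nu^k=\tfrac12\big(\nu(k)\mathbf 1_k+w_k\nu\big),\qquad P^k=\nu^k+\nu(k)g(k)(\mathbf 1_k-\nu).$$
They have the same total mass. Since $\sum_k\nu(k)g(k)=u$, we have $\sum_k\nu^k=\nu$ and $\sum_kP^k=P$. Moreover,
$$1-2\Sigma\kappa_k^{-2J-1}\le P^k/\nu^k\le\kappa_k .$$
So the normalized pair $(P^k,\nu^k)$ satisfies the hypothesis of Lemma A.1 with $\kappa=\kappa_k$ and $\epsilon=4\Sigma\kappa_k^{-2J-1}$.

For each vertex independently, draw a label $k$ with probability equal to the total mass of $\nu^k$. Given the labels, apply Lemma A.1. Averaging over the labels gives the required coupling. □
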